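# Optimal round bounds for tree inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hein's algorithm infers a weighted tree with $n$ leaves and degree at most $k$ from $(k-2)n\log_{k-1}n+O(nk)$ leaf-distance queries, made one after another. This paper gives a deterministic algorithm that matches the leading term up to a factor $1+\varepsilon$ and needs only $O_\varepsilon(\log_k n+\log\log(4n/k))$ rounds of queries. A zero-error randomized algorithm halves the leading term and needs $O_\varepsilon(\log_k n)$ rounds. Both round bounds are optimal for all $n$ and $k$. The optimal number of rounds is also found, up to constant factors, for every larger query budget.

## 1 Introduction

In tree inference, a hidden weighted tree must be recovered by querying distances between its leaves. When a query is a laboratory experiment or a network measurement, many queries can run at once. The total number of queries then measures the cost, and the number of batches, or *rounds*, measures the time.

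Gardiner, Andrew, Gan, Honorio and Umboh [GAG+24] proved that Hein's algorithm [Hei89] makes $O(nk\log_k n)$ queries on trees with $n$ leaves and degree at most $k$. Their explicit bound is $(k-2)n\log_{k-1}n+O(nk)$. The order of growth is optimal [KZZ03], even with randomization when $n$ is large relative to $k$ [BG23]. However, Hein's algorithm inserts one leaf at a time, so it takes $\Omega(n)$ rounds.

This paper shows that almost all of that adaptivity can be removed without changing the query bound. For every $\varepsilon>0$, Theorem 3.7 gives a deterministic algorithm that makes
$$(1+\varepsilon)(k-2)\,n\log_{k-1}n+O_\varepsilon(nk)\ \text{ queries in }\ O_\varepsilon\big(\log_k n+\log\log(4n/k)\big)\ \text{ rounds.}$$
Randomization replaces $1+\varepsilon$ by $\frac12+\varepsilon$ and removes the $\log\log$ term. Neither round bound can be improved by any algorithm of the same kind that makes $O(nk\log_k n)$ queries. For fixed $k$, both bounds are $\Theta(\log n)$. For $k=\sqrt n$, they are $\Theta(\log\log n)$ and $\Theta(1)$ respectively.

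Theorem 4.3 extends these round bounds to every budget up to $n^2$. It is also shown that, for fixed $k$ and $r$, the deterministic query complexity with $r$ rounds is $n^{1+1/r}$ up to a logarithmic factor.

The closest earlier algorithms are randomized. Afshar, Goodrich, Matias and Osegueda [AGMO20] infer binary trees from $O(n\log n)$ triplet queries, which distance queries can simulate, in $O(\log n)$ rounds. Their lower bound on rounds assumes $O(n)$ queries per round. Devroye, Lugosi and Zwiernik [DLZ24] use at most $19nk\log_k n$ expected distance queries. Their recursion has depth $O(\log_k n)$, but each level separates up to $k$ subtrees one after another. No deterministic algorithm with optimal query complexity and polylogarithmically many rounds appears to have been known, even for binary trees.

Learning a partition from same-class queries is the one-level case of the problem. For that case, Black, Mazumdar and Saha [BMS25] found the deterministic trade-off between rounds and queries. Chakrabarty, Dudeja and Saulpic [CDS26] showed that three randomized rounds suffice for a nearly optimal number of queries. Ideas from both papers are used below.

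## 2 Preliminaries

### 2.1 Problem definition

The hidden tree has $n$ labelled leaves, positive edge weights, no nodes of degree 2, and maximum degree at most $k$, where $3\le k\le n$. The algorithm is given the leaves and $k$. A query returns the distance $d(x,y)$ between two leaves. These distances determine the weighted tree [Bun71].

The queries of a round may depend only on answers from earlier rounds. Only queries and rounds are counted. The randomized algorithms below are always correct, their round bounds hold on every run, and their query bounds hold in expectation. Logarithms with no stated base are binary.

### 2.2 Anchor calculations

Root the tree at a leaf $\rho$, and let $L$ be the set of other leaves. Every algorithm below queries $d(\rho,x)$ for all $x\in L$ in its first round. A query on $x,y\in L$ then gives
$$\sigma(x,y)=\tfrac12\big(d(\rho,x)+d(\rho,y)-d(x,y)\big),$$
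the weighted depth of their lowest common ancestor. For distinct leaves,
$$\sigma(x,z)\ge\min\{\sigma(x,y),\sigma(y,z)\},\quad\text{with equality if }\sigma(x,y)\ne\sigma(y,z).\tag{1}$$

A *clade* of $X\subseteq L$ is a non-empty set consisting of all members of $X$ at or below some node. If $|X|\ge2$, the *branches* of $X$ are its maximal proper clades. They partition $X$, and there are at most $k-1$ of them. A singleton is its own only branch. If $Y\subseteq X$, then each branch of $Y$ lies within a branch of $X$.

For $|X|\ge2$, let $\theta(X)$ be the depth of the lowest common ancestor of $X$. It equals $\min_{x\ne p}\sigma(p,x)$ for any $p\in X$, so it can be found in one round with fewer than $|X|$ queries. Two members of $X$ lie in different branches exactly when $\sigma(x,y)=\theta(X)$.

A set is *solved* when $\sigma$ is known on all its pairs. It is *reduced* to a collection of disjoint subsets, called *groups*, when each unknown pair lies within a group. For example, finding the branches of $X$ and $\theta(X)$ reduces $X$ to its branches. Different groups are always processed in parallel, and singleton groups are dropped.

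To *pivot* $X$ on a non-empty set $P\subseteq X$ is to find $\sigma$ on $P\times X$ and group the leaves $x\in X\setminus P$ by their vectors $(\sigma(x,p))_{p\in P}$. Done directly, this takes one round and at most $|P||X|$ queries. Decompositions of this kind appear in [CR89, DLZ24].

**Lemma 2.1.** *Let $|X|\ge2$. Pivoting on $P$ reduces $X$ to groups with the following properties.*

1. *Every branch of a group lies in a clade of $X$ that misses $P$.*
2. *The union $X_0$ of the branches of $X$ that miss $P$ is either empty or a group that the algorithm can identify. Every other group lies within one branch of $X$.*

*Proof.* If the vectors of $x$ and $y$ differ, then (1) determines $\sigma(x,y)$.

Let the *anchor* of $x\notin P$ be its lowest ancestor with a member of $P$ below it. The anchor determines the vector. Conversely, if $p$ maximizes $\sigma(x,p)$, then the anchor is the ancestor of $p$ at that depth. A group therefore consists of the members of $X$ under the pivot-free children of one node, which gives the first property.

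The set $X_0$ is the group whose anchor has depth $\theta(X)$. All other anchors lie strictly below the lowest common ancestor of $X$, which gives the second property. ∎

For $t\ge1$, a *$t$-net* of $X$ is a subset that meets every clade of $X$ of size at least $|X|/t$. After pivoting on a $t$-net,
$$\text{every branch of every group has size less than }|X|/t,\qquad |X_0|\le k|X|/t.\tag{2}$$

### 2.3 Hein's insertion step

Throughout, $\alpha=1$ for deterministic algorithms and $\alpha=\frac12$ for randomized ones. Put $\gamma=\alpha(k-2)/\ln(k-1)$. Concavity of the logarithm gives
$$\gamma\ln j\ge\alpha(j-1)\qquad(1\le j\le k-1).\tag{3}$$

The deterministic case of the next lemma is essentially the bound of [GAG+24]. The idea of saving a factor of two by ordering subtrees randomly is from [BG23], where internal nodes may also be queried.

**Lemma 2.2.** *If $B$ is solved and non-empty, and $z\in L\setminus B$, then $B\cup\{z\}$ can be solved with at most $\gamma\ln|B|+k$ queries. No run makes more than $|B|$ queries.*

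*Proof.* Order the branches of every clade of $B$. The *first leaf* of a clade is reached by repeatedly taking the first branch. Query $z$ against the first leaf of $B$, and start at $A=B$.

If $A$ is a singleton, stop. Otherwise, let its branches be $A_1,A_2,\dots$, with first leaves $y_1,y_2,\dots$. The value $\sigma(z,y_1)$ is already known. Inspect $\sigma(z,y_i)$ in order until a value differs from $\theta(A)$. By (1), there are three cases.

- If no value differs, then $\sigma(z,x)=\theta(A)$ for all $x\in A$. Stop.
- If $\sigma(z,y_i)<\theta(A)$, then $\sigma(z,x)=\sigma(z,y_i)$ for all $x\in A$. Stop.
- If $\sigma(z,y_i)>\theta(A)$, then $\sigma(z,x)=\theta(A)$ for all $x\in A\setminus A_i$. Continue at $A_i$.

No query is repeated, and the sequence of clades visited does not depend on the orders. Moving to $A_i$ costs $i-1$ queries, and the last clade costs at most $k-2$. It suffices to choose orders in which each branch $A'$ of $A$ has at most $c(A')=\gamma\ln(|A|/|A'|)$ predecessors in expectation, since these bounds telescope.

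For $\alpha=1$, order the branches by decreasing size. Then $|A|/|A_i|\ge i$, and (3) applies.

For $\alpha=\frac12$, the minimax theorem shows that it is enough to find, for any non-negative weights $w$ on the branches, an order with $\sum_i w(A_i)(i-1-c(A_i))\le0$. Order by decreasing weight. The AM–GM inequality and (3) give $\sum_{i\le j}c(A_i)\ge\gamma j\ln j\ge\binom j2$ for every $j$. Summation by parts finishes the proof. ∎

## 3 Upper bounds on the number of rounds

This section first obtains the round bounds with an unspecified constant in the number of queries, and then recovers Hein's constant. A parameter $m\ge2k$ controls the query budget. Write
$$\lambda=m/k,\qquad \Lambda=\log\big(2+\log_\lambda(n/k)\big).$$
When $m=2k$, this gives $\Lambda=\log\log(4n/k)$.

### 3.1 Consequences of existing techniques

The first tool is the merge-and-reduce method [MP80, Mat95]. For integers $b,s\ge1$ and $|Y|\ge b$, a *$(b,s)$-thinning* cuts $Y$ into blocks with sizes in $[b,2b)$, solves each block, and keeps every $s$th leaf of each block in depth-first order. Clades are intervals in that order. Hence the kept set $Y'$ satisfies
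$$|Y'|\le |Y|/s,\qquad s|A\cap Y'|\ge|A\cap Y|-s|Y|/b\tag{4}$$
for every clade $A$ of any superset of $Y$.

**Lemma 3.1.** *Let $t\ge k$ and $\mu\ge2$ be integers, and let $|X|=N$. A $t$-net of $X$ that has size at most $5t$ and meets every branch of $X$ can be found deterministically with $O(Nt\mu)$ queries in $O(\log(2+\log_\mu(n/k)))$ rounds.*

*Proof.* Put
$$s_i=4\mu^{2^i},\qquad b_i=2^{i+3}ts_i,\qquad w_i=s_0\cdots s_{i-1}=4^i\mu^{2^i-1}.$$
Start with $Y_0=X$. While $|Y_i|\ge b_i$, form $Y_{i+1}$ by a $(b_i,s_i)$-thinning, solving the blocks in one round by querying all their pairs. Also keep one leaf from each branch of each block. By induction, every $Y_i$ meets every branch of $X$.

A block $B$ contributes at most $|B|/s_i+k\le(1+2^{-i-3})|B|/s_i$ leaves, so $w_i|Y_i|\le2N$ for all $i$. The process stops at some $Y_j$, at the latest when $\mu^{2^j}\ge n/k$. Query all pairs of $Y_j$. Each stage $i\le j$ costs at most $b_i|Y_i|\le64Nt\mu\,2^{-i}$ queries.

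If a clade $A$ has $|A|\ge N/t$, then (4) gives
$$w_j|A\cap Y_j|\ge|A|-\sum_{i<j}\frac{w_is_i|Y_i|}{b_i}\ge\frac N{2t}.$$
Thus keeping every $\lceil N/(2tw_j)\rceil$th leaf of $Y_j$ in depth-first order gives a $t$-net of size at most $4t$. Add one leaf from each branch of $Y_j$. ∎

**Corollary 3.2.** *A set $X$ with $|X|\le m^{12}$ can be solved deterministically with $O(|X|m)$ queries in $O(\Lambda)$ rounds.*

*Proof.* Take $\mu=\lceil\sqrt\lambda\rceil$ and $t=k\mu$, so that $t\ge\sqrt m$ and $t\mu\le4m$. Pivot on the net of Lemma 3.1, and then do the same in each resulting group. The second nets meet every branch, so Lemma 2.1 and (2) show that all groups now have size less than $|X|/t$. Repeating this 24 times solves $X$. ∎

For randomized algorithms, it is enough to combine random pivots, as in [DLZ24], with an expected-cost version of the three-round algorithm of [CDS26].

**Theorem 3.3.** *A randomized algorithm solves any set of $N$ leaves with $O(Nm(1+\log_m N))$ queries in $O(1+\log_m N)$ rounds.*

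*Proof.* First consider finding the branches of a group $Z$. Find $\theta(Z)$. Sample each leaf with probability $p=\min\{1,\sqrt{k/|Z|}\}$ and query all sampled pairs. Next compare all of $Z$ with one leaf from each sampled branch. Finally query all pairs among the $M$ leaves still unclassified.

If $p=1$, then $M=0$. Otherwise, writing $n_i$ for the branch sizes,
$$\mathbb E M^2\le\sum_i n_i^2e^{-pn_i}+\sum_{i\ne j}n_ie^{-pn_i}\,n_je^{-pn_j}\le k^2/p^2=k|Z|.$$
So this procedure takes four rounds and $O(k|Z|)$ expected queries.

A phase treats each group $Y$ as follows. Choose each leaf as a pivot independently with probability $\min\{1,m/|Y|\}$, and add one arbitrary pivot. Pivot, and reduce each resulting group to its branches. This costs $O(m|Y|)$ expected queries.

The new group of a leaf $x$ lies in a pivot-free clade of $Y$. List $Y$ so that the clades containing $x$ are initial segments. The longest pivot-free initial segment has expected length at most $|Y|/m$. Each phase therefore divides the expected sum of squared group sizes by at least $m$. After $\lceil\log_m N\rceil$ phases this expectation is at most $N$, and one more round queries all remaining pairs. ∎

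### 3.2 Tighter results for deterministic algorithms

Using Lemma 3.1 at every scale would take about $\Lambda\log_m n$ rounds. Two further steps turn this product into a sum. The first finds nets of large sets in just two rounds. The second handles the branches that those nets miss.

The two-round construction queries the line graph of a random multigraph. Expanding query graphs are familiar from sorting in rounds [Pip87], and line graphs were used to force large components in [ADOV03].

**Lemma 3.4.** *Let $N\ge V\ge1$ be integers and let $b=N/V$. There is a graph $G$ with $N$ vertices and at most $4Nb$ edges such that, for every vertex set $A$, the components of $G[A]$ of size less than $N/b^{5/2}$ contain at most $3V$ vertices in total.*

*Proof.* Give each vertex two independent uniform labels from $\{1,\dots,V\}$, and join vertices that share a label. The expected number of edges is at most $2Nb$, so there are at most $4Nb$ with probability at least $1/2$.

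Call a set of $v$ labels *overloaded* if $1\le v\le V/(3b^{3/2})$ and at least $3v$ vertices have both labels in it. For such a $v$, an overloaded set exists with probability at most
$$\binom Vv\binom N{3v}\Big(\frac vV\Big)^{6v}\le\Big(\frac{e^4}{27}\,b^3\,\frac{v^2}{V^2}\Big)^v\le4^{-v}.$$
These probabilities sum to at most $1/3$. Hence some labelling has at most $4Nb$ edges and no overloaded set.

Suppose a component $K$ of $G[A]$ has size less than $N/b^{5/2}=V/b^{3/2}$ and uses $v$ labels. Then $|K|<3v$, since otherwise those labels would be overloaded. Different components use disjoint sets of labels, and the claim follows. ∎

Such a graph can be found by exhaustive search, without any queries.

For a graph $G$ of known pairs in $X$, let $\mathcal C(G)$ be the family of all components of $G[A]$, as $A$ ranges over the clades of $X$. The algorithm can compute $\mathcal C(G)$ without knowing the clades. Its members are exactly the components obtained by keeping the edges with $\sigma\ge\tau$, for all thresholds $\tau$. In particular, the family is *laminar*: any two members are nested or disjoint.

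**Lemma 3.5.** *If $t\ge1$ and $N=|X|\ge(12t)^4$, then a $t$-net of $X$ of size at most $2t$ can be found deterministically with at most $60Nt$ queries in two rounds.*

*Proof.* Apply Lemma 3.4 with $V=\lfloor N/(6t)\rfloor$, so that $b\le12t$. Query the edges of $G$ in the first round.

Call a member of $\mathcal C(G)$ *large* if its size is at least $N/b^{5/2}$. Form $R$ by taking one leaf from each inclusion-minimal large member. These members are disjoint, so $|R|\le b^{5/2}$. Also, $R$ meets every large member. In the second round, query all pairs in $R$, at a cost of at most $b^5\le Nb$. Let $G'$ be the graph of all queries from the two rounds.

Let $A$ be a clade with $|A|\ge N/t$. The large components of $G[A]$ cover at least $N/t-3V\ge N/(2t)$ leaves. They all meet $R$, so they lie in one component of $G'[A]$. Now take one leaf from each member of $\mathcal C(G')$ that is minimal subject to having size at least $N/(2t)$. This set meets $A$ and has size at most $2t$. ∎

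With $t$ of order $k$, the leftover set in (2) may be a constant fraction of its group. Waiting for it at every scale would again multiply the round counts. The algorithm below lets it fall behind, and gives larger nets to groups that are further behind. Such groups contain few leaves, so the extra cost is summable.

**Theorem 3.6.** *A deterministic algorithm solves any set of $N$ leaves with $O(Nm(1+\log_m N))$ queries in $O(\log_m N+\Lambda)$ rounds.*

*Proof.* Put $a_\ell=N/m^{\lfloor\ell/2\rfloor}$. Each group has a *level* $\ell$, with the invariant that its size is at most $a_\ell$ and its branches have size at most $a_{\ell+1}$. The input set has level 0. Groups of size less than $m^{12}$ are set aside and solved together at the end by Corollary 3.2. The other groups are *active*.

*The algorithm.* In phase $i=0,1,\dots$, an active group $Y$ of level $\ell$ has *lag* $j=i-2\ell$. Define
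$$e_j=(3/2)^{\max\{j,0\}},\qquad t_j=2k\lambda^{e_j},\qquad t=\min\{t_j,km\}.$$
Then $t\ge m$, and $12t\le6m^2\le m^3$, so Lemma 3.5 applies. Pivot $Y$ on a $t$-net, using three rounds and at most $62|Y|t$ queries in all. If $t_j<km$, the leftover group $Y_0$ stays at level $\ell$. Every other new group is promoted to level $\ell+1$.

*The invariant.* A new group other than $Y_0$ lies in a branch of $Y$, so its size is at most $a_{\ell+1}$. By (2), its branches have size at most $a_\ell/m=a_{\ell+2}$. If $Y_0$ is promoted, then $t=km$ and $|Y_0|\le a_{\ell+2}$. Otherwise $Y_0$ inherits the invariant from $Y$.

*Rounds.* Put $H=2\log_m N$. An active group has $a_\ell\ge m^{12}$, so at most $H$ levels occur, all less than $H$. The lag falls by one on promotion and otherwise rises by one. It can rise only when $\lambda^{e_j}<m$, so it never exceeds $J=1+\log_{3/2}\log_\lambda m$. Every phase therefore has index $i=2\ell+j\le2H+J$. If any phase takes place, then $m\le n/k$, and hence $J=O(\Lambda)$.

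*Queries.* Let $U_i(j)$ be the number of leaves in active groups of lag at least $j$ in phase $i$. The key estimate is
$$U_i(j)\le N\eta_j,\qquad\text{where }\eta_j=\lambda^{2-2e_j}.\tag{5}$$
It is immediate when $j\le0$ or $i=0$. For $j\ge1$, a group of lag at least $j$ was either promoted from lag at least $j+1$ or left over from lag at least $j-1$. By (2) and induction,
$$U_{i+1}(j)\le U_i(j+1)+\frac{k}{t_{j-1}}U_i(j-1)\le N\eta_j\lambda^{-e_j}+\tfrac12N\lambda^{2-3e_{j-1}}\le N\eta_j,$$
because $\lambda\ge2$ and $3e_{j-1}=2e_j$. This proves (5).

Groups of non-positive lag occur only in phases $i\le2H$, and cost $O(Nm)$ queries per phase. A given lag $j\ge1$ occurs in at most $H$ phases, one for each level. In each of them it costs at most $62N\eta_jt_j=124Nm\lambda^{1-e_j}$. Since $\sum_{j\ge1}2^{1-e_j}$ converges, the total is $O(NmH)$. ∎

### 3.3 Tighter results for the leading constant

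Taking $m=2k$ already gives $O(nk\log_k n)$ queries. The next theorem also keeps the constant of [GAG+24], and halves it with randomization.

**Theorem 3.7.** *For every $\varepsilon>0$ and all $3\le k\le n$, the hidden tree can be inferred*

1. *deterministically, with $(1+\varepsilon)(k-2)n\log_{k-1}n+O_\varepsilon(nk)$ queries in $O_\varepsilon(\log_k n+\log\log(4n/k))$ rounds;*
2. *with zero error, using $(\frac12+\varepsilon)(k-2)n\log_{k-1}n+O_\varepsilon(nk)$ expected queries in $O_\varepsilon(\log_k n)$ rounds.*

*Proof.* Fix an integer $s\ge4$. It suffices to obtain $(1+O(1/s))\gamma n\ln n+O_s(nk)$ queries, with an absolute constant in $O(1/s)$. Choose $k_0\ge12^4s^6$ so that
$$\frac{k}{\ln(k/s)}\le\Big(1+\frac1s\Big)\frac{k-2}{\ln(k-1)}\qquad\text{for all }k\ge k_0.\tag{6}$$

**Case $k<k_0$.** Here most queries are spent on running Hein's insertion step on many small blocks in parallel. Choose an integer $b>8sk_0$, depending only on $s$, such that for all $k<k_0$,
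$$I:=\gamma\ln(2b)+k\le(1+1/s)\,\gamma\ln\frac b{4sk}.\tag{7}$$
Put $t=b/(4s)$. A phase treats a group $Y$ in four steps. They are all possible when $|Y|$ exceeds a constant $N_0(s)$.

1. Form $Y'$ by a $(b,s)$-thinning of $Y$, solving the blocks by repeated use of Lemma 2.2. This costs at most $I|Y|$.
2. Form $Y''$ by a $(b^2,b)$-thinning of $Y'$ in the same way. This costs at most $2I|Y|/s$.
3. Find a $2t$-net $P$ of $Y''$ by Lemma 3.5. Then $|P|\le b/s$, and the cost is at most $120t|Y''|\le30|Y|/s^2$.
4. Insert each member of $P$ separately into each block of step 1 that does not contain it. This gives $\sigma$ on $P\times Y$, and so pivots $Y$ on $P$. The cost is at most $(b/s)(|Y|/b)I=I|Y|/s$.

A phase takes $O_s(1)$ rounds and $(1+O(1/s))I|Y|$ queries. By (4), a clade $A$ of $Y$ with $|A|\ge|Y|/t$ satisfies
$$sb\,|A\cap Y''|\ge|A|-\frac{(s+1)|Y|}{b}\ge\frac{|Y|}{2t}\ge sb\,\frac{|Y''|}{2t}.$$
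Hence $P$ is a $t$-net of $Y$. By (2), each new group has size at most $k|Y|/t=(4sk/b)|Y|$.

After at most $1+\ln n/\ln(b/(4sk))$ phases, all groups have size at most $N_0(s)$, and one round queries their pairs. The query bound follows from (7). The number of rounds is $O_s(\log n)=O_s(\log_k n)$.

**Case $k\ge k_0$.** Here most queries are spent on the following subroutine.

*Claim.* A group $Z$ with $|Z|\ge k^5$ can be reduced to some of its branches and one leftover group of size at most $2|Z|/s$, using $(\alpha+O(1/s))k|Z|$ queries in $O_s(1)$ rounds.

To prove the claim, find $\theta(Z)$ and cut $Z$ into blocks with sizes in $[s^2k,2s^2k)$. The branches of $Z$ divide each block into at most $k$ *classes*. Find these classes in all blocks in parallel, taking the leaves of a block in batches of $u=\lceil k/s\rceil$.

For each batch, first query all its pairs. Then take one leaf from each class present in the batch and compare it with representatives of the classes found earlier in the block. Make $u$ comparisons per round for each such leaf, stopping after a match. If $\alpha=\frac12$, take the representatives in uniformly random order.

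A successful search costs at most $\alpha k+u$ queries in expectation. A block has at most $k$ unsuccessful searches, each costing at most $k$. The cost per leaf is thus at most $\alpha k+2u+k/s^2$, and there are $O(s^4)$ rounds.

Next cut each class into chunks of size $s^2$, allowing one smaller chunk. Let $R$ contain one leaf from each chunk. Then
$$(12sk)^4\le|Z|/s^2\le|R|\le2|Z|/s^2.$$
Find an $sk$-net $P$ of $R$ by Lemma 3.5, and query $P\times R$. This costs $O(sk|R|)=O(k|Z|/s)$ and identifies every branch of $Z$ that meets $P$. Each other branch contains fewer than $|R|/(sk)$ chunks. Together those branches contain at most $s|R|\le2|Z|/s$ leaves, which proves the claim.

The algorithm sets aside any group of size less than $k^5$ as soon as it appears. In a phase, it pivots each active group $Y$ on a $(k/s)$-net from Lemma 3.5, and applies the claim to each resulting active group. This costs $(\alpha+O(1/s))k|Y|$ queries.

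Say that a leaf of $Y$ *advances* if it ceases to be active or ends in a group of size at most $s|Y|/k$. By (2) and the claim, all but $2|Y|/s$ leaves advance. A leaf can advance at most $h=1+\ln n/\ln(k/s)$ times. If $n_i$ leaves are active in phase $i$, then
$$(1-2/s)\sum_i n_i\le nh.$$
By (6), the phases cost $(1+O(1/s))\gamma n\ln n+O(nk)$ queries in total.

Stop after $\lceil sh\rceil$ phases. Since $n_i$ is non-increasing, at most $n/(s-2)$ leaves remain active. Solve all groups using Theorem 3.6 or Theorem 3.3 with $m=2k$. The active groups cost $O((n/s)k\log_k n)$ queries, and those set aside cost $O(nk)$. The stated round bounds follow. ∎

### 3.4 A fixed number of rounds

When the number of rounds is fixed, a constant factor in it changes the exponent of $n$. The following algorithm loses no such factor. It adapts the idea of sampling to eliminate light edges from [KKT95].

**Theorem 3.8.** *For every $r\ge1$, a deterministic algorithm infers the tree in $r$ rounds with $O\big(r\,n^{1+1/r}(k\log n)^{1-1/r}\big)$ queries.*

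*Proof.* Include a spanning star on $L$ in the first round, and treat its pairs as known. Let $U$ be the set of unknown pairs before a round. It will be shown that $M$ queries, chosen from $U$ without reference to any values, leave at most $W|U|/M$ pairs unknown, where $W=O(nk\log n)$. With $M=\lceil n^{2/r}W^{1-1/r}\rceil$, at most $M$ pairs then remain for round $r$.

Suppose $S\subseteq U$ is queried. Let $G$ be the connected graph on $L$ formed by $S$ and the pairs outside $U$. Under inclusion, $\mathcal C(G)$ is a rooted tree with fewer than $2n$ nodes. The children of a non-singleton member $K$ are the components that $G$ induces on the branches of $K$. If an edge joins two children, they lie in different branches, so that edge gives $\sigma$ on all pairs between them.

In each branch of $K$, call one largest child *major*. Taking all $K$ together, define two sets of pairs:

- $E_1$ contains the pairs between different children in the same branch;
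- $E_2$ contains the pairs between two children that are joined by no edge and include a major child.

Both sets lie in $U\setminus S$. Any unknown pair outside $E_2$ joins two non-major children of some $K$. Let $z_i$ be the number of leaves in the non-major children of the $i$th branch of $K$. Each of these leaves has at least $z_i$ leaves of its branch outside its own child, so $K$ contributes at least $\frac12\sum_i z_i^2$ pairs to $E_1$. It has at most $\frac12(\sum_i z_i)^2\le\frac k2\sum_i z_i^2$ pairs between non-major children. Hence at most $k|E_1|+|E_2|$ pairs remain unknown.

The set $E_1$ is determined by two laminar families, namely $\mathcal C(G)$ and the clades of $L$. Over all $S$ and all hidden trees, it has $2^{O(n\log n)}$ possible values. The set $E_2$ is determined by $\mathcal C(G)$, the major children, and at most $2nk$ adjacency bits, so it has $2^{O(n\log n+nk)}$ possible values.

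A sample of $M$ independent uniform pairs from $U$ misses a fixed $E\subseteq U$ with probability at most $e^{-M|E|/|U|}$. By a union bound, some $S$ ensures for every hidden tree that
$$|E_1|=O(n\log n)\,|U|/M,\qquad |E_2|=O(n\log n+nk)\,|U|/M.$$
This gives the required $W$. ∎

## 4 Lower bounds on the number of rounds

The two terms in the deterministic round bound have different causes. The term $\log_k n$ comes from the depth of the tree, and randomization does not remove it.

**Theorem 4.1.** *Suppose an algorithm uses at most $r\ge1$ rounds and at most $Q$ expected queries, and infers every $n$-leaf tree of degree 3 with probability at least $1/2$. Then*
$$1+\frac{40Q}{nr}\ge2^{-33}\,n^{1/r}.$$

*Proof.* Put $N=n-1$ and $h=\lfloor\log N\rfloor$. Fix distinct binary words $\beta_x$ of equal length for $x\in L$, and draw independent uniform words $\omega_x\in\{0,1\}^h$. Form the prefix tree of the words $\omega_x\beta_x$, attach $\rho$ to its root, and give all edges weight 1. Suppress nodes of degree 2, adding the weights.

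Distances from $\rho$ are fixed. The distance $d(x,y)$ determines, and is determined by, the length of the common prefix of $\omega_x$ and $\omega_y$. The tree therefore determines $(\omega_x)_{x\in L}$ up to an automorphism of the complete binary tree of height $h$. There are at most $2^N$ such automorphisms.

On a query $(x,y)$, expose both words from the left, up to and including their first difference, or to the end if they are equal. The exposed bits determine all answers. Given the algorithm's coins and the exposure history, the other bits remain independent and uniform. If at least $N+2$ bits are unexposed at the end, the output is thus correct with conditional probability at most $1/4$.

Let $D_{x,i}$ be the number of queries involving $x$ in round $i$. Let $g_{x,i}$ be the number of new bits of $\omega_x$ exposed in that round. For $g_{x,i}>j$ to hold, the next $j$ unexposed bits of $\omega_x$ must agree with the corresponding bits of some partner. Given the earlier rounds, this has probability at most $D_{x,i}2^{-j}$. Summing over $j\ge\lceil\log(1+D_{x,i})\rceil$ gives
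$$\mathbb E\max\{0,\ g_{x,i}-\log(1+D_{x,i})\}\le3.$$

By Markov's inequality, with probability at least $4/5$ these excesses sum to at most $30Nr$ and at most $10Q$ queries are made. On that event, concavity bounds the number of exposed bits by
$$F=Nr\Big(30+\log\Big(1+\frac{20Q}{Nr}\Big)\Big).$$
If $F\le N(h-2)$, then at least $2N\ge N+2$ bits remain unexposed on that event, and the success probability is at most $1/5+1/4<1/2$. Therefore $F>N(h-2)$. The result follows from $h\ge\log n-1$ and $N\ge n/2$. ∎

For fixed $r$, this gives $Q=\Omega(n^{1+1/r})$, so the exponent in Theorem 3.8 is optimal for fixed $k$.

The $\log\log$ term comes from a single node of high degree. The next lemma is a form of the partition lower bound of [BMS25], using an adversary in the style of [Val75]. A proof is included to transfer it to trees.

**Lemma 4.2.** *Let $r\ge1$, $k\ge r+3$ and $Q\ge nk$. If a deterministic algorithm infers every $n$-leaf tree of degree at most $k$ with $r$ rounds and at most $Q$ queries, then $n/k\le(48rQ/(nk))^{2^r}$.*

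*Proof.* Encode a partition of $L$ into at most $k-1$ classes by the preceding construction, with $\omega_x$ replaced by one symbol naming the class of $x$. A query then reveals only whether two leaves share a class, and different partitions give different trees.

Put $c=\lfloor(k-2)/(r+1)\rfloor$, so that $k/(8r)\le c\le k/2$. After round $i$, the adversary has a set $L_i$, starting from $L_0=L$. The leaves outside $L_i$ form at most $ic$ finished classes. Every query touching $L_i$ has been answered "different", and the query graph on $L_i$ has a proper $c$-colouring.

When the next round arrives, add its queries to the graph on $L_i$. Order $L_i$ randomly and keep the vertices with fewer than $c$ earlier neighbours. The kept set is $c$-colourable. A vertex of degree $D$ is kept with probability at least $c/(D+c)$. By convexity, some order gives a kept set $L_{i+1}$ with
$$|L_{i+1}|\ge\frac{c|L_i|^2}{2Q+c|L_i|}\ge\frac{|L_i|^2}{B},\qquad B=\frac{3Q}c.$$
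Divide $L_i\setminus L_{i+1}$ into new finished classes according to the old colouring. Answer "same" exactly for pairs within a finished class. This is consistent with all earlier answers.

After round $r$, use the colouring of $L_r$ to complete the partition. If $|L_r|>c$, some colour has two leaves, and moving one into a new class changes no answer. Both partitions have at most $(r+1)c+1\le k-1$ classes. Correctness therefore forces $|L_r|\le c$.

With $N=n-1\le B$, the recurrence gives $c\ge B(N/B)^{2^r}\ge N(N/B)^{2^r}$. Finally, $N/c\ge n/k$ and $B/N\le48rQ/(nk)$. ∎

These bounds determine the whole trade-off. As $m$ runs from $2k$ to $2n$, the budget below runs from order $nk\log_k n$ to order $n^2$.

**Theorem 4.3.** *Fix a sufficiently large constant $K$. For all $3\le k\le n$ and $2k\le m\le2n$, the least number of rounds needed to infer the tree with $Knm\log_m n$ queries is*
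$$\Theta\Big(\log_m n+\log\big(2+\log_{m/k}(n/k)\big)\Big)$$
*for deterministic algorithms. For randomized algorithms, with zero or bounded error, it is $\Theta(\log_m n)$. The implied constants depend only on $K$.*

*Proof.* The upper bounds are Theorems 3.6 and 3.3, since $\log_m n\ge1/2$.

Suppose $r$ rounds suffice, and put $z=(\log_m n)/r$. Theorem 4.1 gives $m^z\le2^{33}(1+40Kmz)$. Since $m\ge6$, this forces $z=O(1)$. Hence $\log_m n=O(r)$.

Now let the algorithm be deterministic. If $k\ge r+3$, Lemma 4.2 gives
$$\log_\lambda(n/k)\le2^r\log_\lambda\big(O(r^2)\lambda\big)=2^{O(r)}.$$
If $k<r+3$, then $\log_\lambda(n/k)\le(1+\log k)\log_m n=O(r^2)$. In both cases $\Lambda=O(r)$. ∎

Taking $m=2k$ shows that both round bounds in Theorem 3.7 are optimal.

## 5 Conclusion

The $O(nk\log_k n)$ query bound for tree inference can be attained in $\Theta(\log_k n+\log\log(4n/k))$ rounds deterministically, and in $\Theta(\log_k n)$ rounds with randomization. The leading term can be kept arbitrarily close to that of Hein's algorithm in the first case, and to half of it in the second.

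Several questions remain. These algorithms are given $k$, whereas Hein's is not. For partitions, not knowing the number of classes increases the deterministic round complexity considerably [CDS26], and the corresponding trade-off for trees is not settled here. The query graphs in Lemma 3.4 and Theorem 3.8 are found by search, so efficient implementations would need explicit constructions. Finally, for fixed $k$ and $r$, a factor of $(\log n)^{1-1/r}$ separates the deterministic upper and lower bounds.

## References

[ADOV03] N. Alon, G. Ding, B. Oporowski and D. Vertigan. Partitioning into graphs with only small components. *J. Combin. Theory Ser. B* 87, 2003.

[AGMO20] R. Afshar, M. T. Goodrich, P. Matias and M. C. Osegueda. Reconstructing biological and digital phylogenetic trees in parallel. *ESA*, 2020. arXiv:2006.15259.

[BG23] P. Bastide and C. Groenland. Tight distance query reconstruction for trees and graphs without long induced cycles. arXiv:2306.05979.

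[BMS25] H. Black, A. Mazumdar and B. Saha. Learning partitions with optimal query and round complexities. *COLT*, 2025. arXiv:2505.05009.

[Bun71] P. Buneman. The recovery of trees from measures of dissimilarity. In *Mathematics in the Archaeological and Historical Sciences*, 1971.

[CDS26] D. Chakrabarty, A. Dudeja and D. Saulpic. Randomized algorithms for learning partitions with near optimal query complexity in constant rounds. arXiv:2608.02176.

[CR89] J. C. Culberson and P. Rudnicki. A fast algorithm for constructing trees from distance matrices. *Inform. Process. Lett.* 30, 1989.

[DLZ24] L. Devroye, G. Lugosi and P. Zwiernik. Learning latent tree models with small query complexity. arXiv:2408.15624.

[GAG+24] J. Gardiner, L. L. H. Andrew, J. Gan, J. Honorio and S. W. Umboh. Optimal bounds on a tree inference algorithm. arXiv:2412.03138.

[Hei89] J. Hein. An optimal algorithm to reconstruct trees from additive distance data. *Bull. Math. Biol.* 51, 1989.

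[KKT95] D. R. Karger, P. N. Klein and R. E. Tarjan. A randomized linear-time algorithm to find minimum spanning trees. *J. ACM* 42, 1995.

[KZZ03] V. King, L. Zhang and Y. Zhou. On the complexity of distance-based evolutionary tree reconstruction. *SODA*, 2003.

[Mat95] J. Matoušek. Approximations and optimal geometric divide-and-conquer. *J. Comput. System Sci.* 50, 1995.

[MP80] J. I. Munro and M. S. Paterson. Selection and sorting with limited storage. *Theoret. Comput. Sci.* 12, 1980.

[Pip87] N. Pippenger. Sorting and selecting in rounds. *SIAM J. Comput.* 16, 1987.

[Val75] L. G. Valiant. Parallelism in comparison problems. *SIAM J. Comput.* 4, 1975.
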